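# Unimodality of Smoothed Funnels in Several Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Addis, Locatelli and Schoen proved that a log-concave kernel turns a single-funnel step function of one variable into a monotonic or unimodal function. They suggested that some notion of descending path should play the same role in $\mathbb R^n$. We give three results of this kind, valid in every dimension and with no symmetry assumed of the function.

The first two concern step functions on a grid of boxes. Suppose that the function combines one-dimensional funnels, rising at both ends, through an increasing map whose mixed derivatives satisfy an explicit bound. Then its gaussian transform has exactly one stationary point, for every variance and all step widths. Next, among arrays of values that rise at the boundary and have distinct adjacent entries, we characterize those that stay unimodal for all step widths and all log-concave product kernels. The third result concerns convex polyhedral steps in general position and gaussian kernels of small variance. There, ordinary descending paths do not suffice: unimodality holds exactly when one can descend to the bottom through the facets touched by the largest inscribed balls.

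**Keywords:** global optimization, funnel structure, smoothing transformation, log-concave kernel, unimodality

## 1 Introduction: smoothing single-funnel functions of several variables

Let $L(x)$ be the objective value reached by an ideal local search started at $x$. This function is constant on each region of attraction. [Addis et al., 2003] proposed to recover descent directions from the transform

$$F(x)=\langle L\rangle_g(x)=\int_{\mathbb R^n}L(y)\,g(y-x)\,dy,$$

where $g$ is a probability density, and [Addis and Leyffer, 2004] built a trust-region method on the idea. The supporting theory is one-dimensional. If the steps of $L$ first fall and then rise, and $g$ is positive, continuously differentiable and log-concave, then $F$ is monotonic or unimodal [Addis et al., 2003, Theorem 1]. This is a form of the strong unimodality theorem of [Ibragimov, 1956]. The multidimensional case was left open.

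The classical results in $\mathbb R^n$ require central symmetry [Anderson, 1955] or log-concavity of the function being smoothed [Prékopa, 1973]. Neither covers the one-dimensional theorem, since a funnel may be asymmetric and a log-concave step function has at most two values. There are also known obstructions. For $n\ge2$, gaussian smoothing can create local extrema [Lifshitz and Pizer, 1990] and destroy convexity of level sets [Ishige and Salani, 2008]. The generalized concavity and convexity properties that it preserves are classified in [Ishige et al., 2024] and [Ishige et al., 2026]. They too exclude step functions with several levels when $n\geq 2$.

In this paper we treat such step functions directly. Section 2 extends the one-dimensional theorem to box-shaped regions whose coordinates interact weakly. Section 3 determines, under two nondegeneracy assumptions, when the extension holds for all step widths and all log-concave product kernels. Section 4 identifies the right notion of descending path for convex polyhedral regions in general position and narrow gaussian kernels.

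## 2 Smoothing on box-shaped regions of attraction

### 2.1 Theoretical framework

We call a continuous function $F$ *unimodal* if every set $\{F<c\}$ is connected. For $n=1$ this is quasi-convexity, and it includes the monotonic case.

Let $V(k)$, $1\le k_i\le N_i$, be an array of values. Given breakpoints $-\infty=a_{i,0}<a_{i,1}<\dots<a_{i,N_i}=+\infty$, let $L=V(k)$ on $\prod_i[a_{i,k_i-1},a_{i,k_i})$. In Sections 2 and 3 the kernel is a product $g(z)=\prod_i g_i(z_i)$ of log-concave densities, not necessarily symmetric. The gaussian kernel is the main example. Then

$$F(x)=\sum_kV(k)\prod_ip_{i,k_i}(x_i),\qquad p_{i,m}(x_i)=\int_{a_{i,m-1}}^{a_{i,m}}g_i(y-x_i)\,dy. \tag{1}$$

A *funnel* is a finite sequence that is first nonincreasing and then nondecreasing; either part may be empty. An array is *confining* if each of its coordinate lines $v(1),\dots,v(N_i)$ satisfies $v(1)>v(2)$ and $v(N_i)>v(N_i-1)$.

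A factor $g_i$ is *regular* if it is positive and $C^1$ and $\psi_i=g_i'/g_i$ decreases strictly from $+\infty$ to $-\infty$. These are the combined assumptions of Theorems 1–3 in [Addis et al., 2003]. Every log-concave density is an $L^1$ limit of regular ones: convolve with a narrow gaussian, multiply by $e^{-\varepsilon z^2}$, and normalize. In the uniform norm, $F$ depends continuously on the factors in $L^1$ and on the breakpoints, even when breakpoints merge.

For regular factors $F$ is $C^2$, and

$$\partial_iF(x)=\sum_{m=1}^{N_i-1}\Delta_m\,g_i(a_{i,m}-x_i),\qquad \Delta_m=v(m+1)-v(m), \tag{2}$$

where $v$ is the average of the lines of $V$ in direction $i$, with weights $\prod_{r\ne i}p_{r,k_r}(x_r)$.

**Lemma 1** *Let $V$ be confining and the factors regular. There is $R$ such that $x_i\,\partial_iF(x)>0$ whenever $|x_i|\ge R$. If also $\nabla^2F$ is positive definite at every stationary point, then $F$ is unimodal and has exactly one stationary point, its global minimizer.*

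**Proof** For $a<b$ we have $\log\bigl(g_i(b-x)/g_i(a-x)\bigr)=\int_{a-x}^{b-x}\psi_i$, which tends to $\pm\infty$ as $x\to\pm\infty$. So the last term of (2) dominates as $x_i\to+\infty$, and the first as $x_i\to-\infty$. This is uniform in the other variables because $V$ has finitely many lines, and it proves the first claim.

Trajectories of $\dot x=-\nabla F(x)$ are therefore bounded in forward time, and each has a stationary limit point. Under the second hypothesis every stationary point attracts a neighborhood of itself. The domains of attraction are then disjoint open sets covering $\mathbb R^n$, so there is only one. The trajectories join every point to the stationary point without increasing $F$. $\square$

### 2.2 Weakly interacting funnels

For a regular density $g$ on $\mathbb R$, with $\psi=g'/g$, define

$$\kappa(g)=\inf_{g(y)\ne g(z)}\frac{|\psi(y)-\psi(z)|}{|g(y)-g(z)|}.$$

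This number does not change when $g$ is rescaled. If $\varphi$ denotes the standard normal density, every gaussian has $\kappa=1/\max|\varphi'|=\sqrt{2\pi e}>37/9$.

**Theorem 1** *Let $V(k)=\Psi(u_1(k_1),\dots,u_n(k_n))$, where the $u_i$ are confining funnels with values in $[0,1]$ and $\Psi\in C^2([0,1]^n)$. Suppose that $\gamma_i=\min\partial_i\Psi>0$ for every $i$, and put $\delta_{ij}=\max|\partial_i\partial_j\Psi|$. If the factors are regular and*

$$37\sum_{j\ne i}\delta_{ij}\le\kappa(g_i)\,\gamma_i\qquad(i=1,\dots,n), \tag{3}$$

*then, for all breakpoints, $F$ is unimodal and has exactly one stationary point, its global minimizer. In particular, if $9\sum_{j\ne i}\delta_{ij}\le\gamma_i$ for every $i$, this holds for gaussian kernels of every variance.*

**Proof** The array is confining, so by Lemma 1 it suffices to show that $\nabla^2F(x)$ is positive definite at a stationary point $x$.

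*Diagonal entries.* Fix $i$. The sequence in (2) has the form $v=\chi\circ u_i$ with $\chi'\ge\gamma_i$. Choose $c$ inside a step on which $u_i$ is minimal. Within this part of the proof, write $g_m,\psi_m$ for the values of $g_i,\psi_i$ at $a_{i,m}-x_i$, and $g_*,\psi_*$ for their values at $c-x_i$. Then $\Delta_m(\psi_*-\psi_m)\ge0$. As in the one-dimensional argument, $\sum_m\Delta_mg_m=0$ gives

$$\partial_i^2F=-\sum_m\Delta_mg_m\psi_m=\sum_m|\Delta_m|\,g_m\,|\psi_m-\psi_*|>0.$$

Consequently

$$\partial_i^2F\ge\kappa(g_i)Q_i,\qquad Q_i=\sum_m|\Delta_m|\,g_m\,|g_m-g_*|. \tag{4}$$

*A consequence of stationarity.* Let $s>0$. Put $\lambda=1/g_*$ if $s<g_*$, and $\lambda=0$ otherwise. For every $y>0$,

$$s\,|s-g_*|\,\bigl|\mathbf 1_{y>s}-\lambda y\bigr|\le y\,|y-g_*|. \tag{5}$$

This is immediate when $s\ge g_*$. When $s<g_*$, the left side is at most $s|y-g_*|$ if $y>s$, and at most $(g_*-s)y$ if $y\le s$. Both bounds give (5).

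Apply (5) with $y=g_m$, multiply by $|\Delta_m|$ and sum. Since $\sum_m\Delta_mg_m=0$, we obtain

$$s\,|s-g_*|\,\Bigl|\sum_{m:\,g_m>s}\Delta_m\Bigr|\le Q_i.$$

By log-concavity, the indices with $g_m>s$ form an interval $l(s)\le m<r(s)$, where we take $l=r=1$ if it is empty. The last sum therefore equals $v(r(s))-v(l(s))$. Hence $D_i(s)=|u_i(r(s))-u_i(l(s))|$ satisfies

$$D_i(s)\le1,\qquad \gamma_i\,s\,|s-g_*|\,D_i(s)\le Q_i.$$

If $D_i(s)>y$, then $s$ lies within $\sqrt{Q_i/(\gamma_iy)}$ of $0$ or of $g_*$. Integrating the measure of this set of $s>0$ gives

$$T_i:=\int_0^\infty D_i(s)\,ds\le\int_0^13\sqrt{\frac{Q_i}{\gamma_iy}}\,dy=6\sqrt{\frac{Q_i}{\gamma_i}}. \tag{6}$$

*Off-diagonal entries.* For $j\ne i$,

$$\partial_i\partial_jF=\sum_{m,m'}\Delta_{m,m'}\,g_i(a_{i,m}-x_i)\,g_j(a_{j,m'}-x_j),$$

where $\Delta_{m,m'}$ is a mixed second difference of $V$, averaged over the remaining indices. Write the two kernel values as $\int_0^\infty\mathbf 1_{g_i>s}\,ds$ and $\int_0^\infty\mathbf 1_{g_j>s'}\,ds'$. For fixed $s,s'$ the double sum telescopes. It becomes an average of alternating sums of $\Psi$ over the corners of a rectangle with sides $D_i(s)$ and $D_j(s')$. Its absolute value is at most $\delta_{ij}D_i(s)D_j(s')$, so $|\partial_i\partial_jF|\le\delta_{ij}T_iT_j$.

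By (3), (4) and (6), every $\xi\in\mathbb R^n$ satisfies

$$\sum_{i\ne j}|\partial_i\partial_jF|\,|\xi_i\xi_j|\le\sum_i\xi_i^2\,T_i^2\sum_{j\ne i}\delta_{ij}\le\frac{36}{37}\sum_i\xi_i^2\,\partial_i^2F.$$

Thus the Hessian is positive definite. $\square$

For $n=1$ condition (3) is empty. A funnel that is not monotonic becomes confining when equal neighbors are merged. Passing to limits of regular densities, we recover the known fact that the transform of any funnel by any log-concave density is quasi-convex.

Condition (3) does not involve the number of steps, their widths or the scale of the kernel. For $\Psi(t)=\chi\bigl(\frac1n\sum_it_i\bigr)$ with $\chi'>0$, the gaussian condition follows from $9\max|\chi''|\le\min\chi'$, whatever the dimension. The theorem also covers open sets of arrays. Indeed, if each $u_i$ has distinct entries and (3) is strict, any small perturbation of $V$ can be absorbed by adding small bump functions to $\Psi$.

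Some bound on the interaction is needed. Take $n=2$, $u_1=u_2=(1,0,\frac12,1)$, breakpoints $0,1,10$, $\Psi=\max$, and a gaussian kernel of standard deviation $\sigma$. The point $(5,5)$ is closer to the exterior of $[0,10]^2$ than to the bottom box $[0,1]^2$. If $d$ is the distance to that exterior, then $\sigma^2\log(F-\frac12)\to-d^2/2$ uniformly near $(5,5)$ as $\sigma\to0$. For small $\sigma$, $F$ is thus larger on a small circle around $(5,5)$ than at its center, and smaller at $(\frac12,\frac12)$. So $F$ is not unimodal. These inequalities persist when $\max$ is replaced by a close smooth approximation with positive partial derivatives.

## 3 Funnels preserved by every log-concave product kernel

In one dimension, a condition on the values alone works for all step widths and all log-concave kernels. We now find the corresponding condition in $\mathbb R^n$.

An array in zero variables, that is, a constant, is *nested*. An array in $n\ge1$ variables is *nested* if, for some $i$, writing $m=k_i$ and $z$ for the other indices,

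$$V(m,z)=A(z)+u(m)B(z), \tag{7}$$

where $u$ is a funnel with minimum $0$, $B\ge0$, and

$$A+tB\ \text{ is nested for all }\ 0\le t\le h:=\min\{u(1),u(N_i)\}.$$

Decompositions of the form (7) are known in decision theory as utility independence [Keeney and Raiffa, 1976].

For $n=1$ the nested arrays are the funnels. Sums of funnels in separate variables are nested. So is

$$u_n+b_n\bigl(u_{n-1}+b_{n-1}(\cdots+b_2u_1)\bigr)$$

whenever $u_i,b_i$ are nonnegative funnels in $k_i$ with a common minimizing index. In this example the interactions may be arbitrarily strong.

**Theorem 2** *If $V$ is nested, then $F$ is unimodal for all breakpoints and all log-concave factors. If in addition $V$ is confining and the factors are regular, then $F$ has exactly one stationary point, its global minimizer.*

**Proof** We use induction on $n$. Denoting transforms by bars, $F(x_i,z)=\bar A(z)+\bar u(x_i)\bar B(z)$, where $\bar u$ is quasi-convex. Its limits at infinity are $u(1)$ and $u(N_i)$, so $t=\inf\bar u\in[0,h]$. The function $H=\bar A+t\bar B$ is unimodal by induction, and $H(z)\le F(x_i,z)$.

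Let $(x_i,z)$ and $(x_i',z')$ lie in $\{F<c\}$. Join $z$ to $z'$ by a path in the open connected set $\{H<c\}$. Choose $\xi$ with $\bar u(\xi)\le\min\{\bar u(x_i),\bar u(x_i')\}$ and with $\bar u(\xi)$ so close to $t$ that $F(\xi,\cdot)<c$ along this path. Move $x_i$ to $\xi$, follow the path, and move $\xi$ to $x_i'$. By quasi-convexity of $\bar u$, the whole route lies in $\{F<c\}$.

If $V$ is confining, then $B>0$ and $u$ is confining. So is $A+tB$, being a convex combination of two slices of $V$. For regular factors, Theorem 1 with $n=1$ shows that $\partial_iF=\bar u'\bar B$ vanishes exactly when $x_i$ is the unique minimizer of $\bar u$. There $F=H$, and induction completes the proof. $\square$

The converse holds if, as in the one-dimensional theorem, adjacent steps have different heights, and if the array is confining.

**Theorem 3** *Let $V$ be confining, and suppose that adjacent entries on every coordinate line are distinct. The following are equivalent:*

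(a) *$V$ is nested;*

(b) *$F$ is unimodal for all breakpoints and all log-concave factors;*

(c) *$F$ has exactly one local minimizer for all breakpoints and all regular factors.*

**Proof** By Theorem 2, (a) implies (b) and (c). Let $G_i(x_i)$ be the infimum of $F$ over the other variables, and consider the property

(U) *every $G_i$ is quasi-convex, for all log-concave factors and all breakpoints, coincident ones included.*

By uniform approximation, it suffices to check (U) for regular factors and distinct breakpoints. It follows from (b), because $\{G_i<c\}$ is a projection of $\{F<c\}$. It also follows from (c). Indeed, by Lemma 1, $F$ attains its infimum on each of the half-spaces $\{x_i\le c\}$ and $\{x_i\ge c\}$. If $G_i$ took values below $G_i(c)$ on both sides of $c$, these infima would be attained at two distinct local minimizers.

We prove by induction on $n$ that (U) implies (a).

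*Step 1: the bottom is unique.* Take $a_{r,m}=m$ for $1\le m<N_r$, and uniform factors on $[-\frac12,\frac12]$. Suppose that $k,k'$ both minimize $V$, with $k_i<k_i'$. Then $G_i=\min V$ at $k_i-\frac12$ and at $k_i'-\frac12$, hence also at $k_i$. But adjacent entries differ, so

$$G_i(k_i)\ge\tfrac12\min_z\bigl(V(k_i,z)+V(k_i+1,z)\bigr)>\min V.$$

Thus $V$ has a unique minimizer $\ell$, and confinement gives $1<\ell_r<N_r$ for all $r$. Normalize so that $V(\ell)=0$, and let $\mu>0$ be the least of the other entries.

In (1), put $p_{r,m}=s_{r,m}$ for $m\ne\ell_r$ and $p_{r,\ell_r}=1-\sum_ms_{r,m}$. This defines a polynomial $W(s)$ that is affine in each block $s_r$. We have $W(0)=0$, and all first partial derivatives of $W$ at $0$ are positive. Set

$$D_r^-=\sum_{m<\ell_r}s_{r,m}\frac{\partial}{\partial s_{r,m}},\qquad D_r^+=\sum_{m>\ell_r}s_{r,m}\frac{\partial}{\partial s_{r,m}}.$$

*Step 2: a polynomial identity.* Fix $i\ne j$ and $m<\ell_i<m'$. Put $P=\partial W/\partial s_{i,m}$ and $Q=\partial W/\partial s_{i,m'}$; neither depends on $s_i$. We claim that, when $s_i=0$,

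$$(Q\,D_j^-P-P\,D_j^-Q)\,D_j^+W=(Q\,D_j^+P-P\,D_j^+Q)\,D_j^-W. \tag{8}$$

Let $\hat s_i$ have entries $1$ at $m,m'$ and $0$ elsewhere, and let the other blocks $\hat s_r$ be arbitrary positive vectors. For small $\varepsilon>0$ we construct factors and breakpoints whose masses at $x=0$ are $s=\varepsilon\hat s$.

In direction $i$, take $g_i(y)\propto e^{\lambda y}$ on $[0,1]$, and let $a,b$ be its quantiles of orders $\varepsilon$ and $1-\varepsilon$. This density is an affine function of its distribution function, so

$$\frac{g_i(b)}{g_i(a)}=\frac{\varepsilon+(1-\varepsilon)e^\lambda}{1-\varepsilon+\varepsilon e^\lambda}.$$

As $\lambda$ varies, this ratio takes every value strictly between $\varepsilon/(1-\varepsilon)$ and its reciprocal. Since $P(s)/Q(s)$ has a positive limit as $\varepsilon\to0$, we can choose $\lambda$ with $g_i(a)P(s)=g_i(b)Q(s)$.

Place the finite breakpoints of direction $i$ at $-1,a,b,2$, so that steps $m,\ell_i,m'$ contain $[-1,a)$, $[a,b)$, $[b,2)$ respectively. For $x_i$ near $0$, the only nonzero masses outside the bottom step are

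$$p_{i,m}=\varepsilon-g_i(a)\tau,\qquad p_{i,m'}=\varepsilon+g_i(b)\tau,\qquad\tau=\int_0^{x_i}e^{-\lambda y}\,dy.$$

Writing $z$ for the other variables, we get

$$F(x_i,z)=f(z)+\tau E(z), \tag{9}$$

where $E$ is $g_i(b)Q-g_i(a)P$ evaluated at the masses determined by $z$.

In each direction $r\ne i$, put $\alpha_r=D_r^+W(s)/\varepsilon$ and $\beta_r=D_r^-W(s)/\varepsilon$. Both have positive limits as $\varepsilon\to0$. Take $g_r(y)\propto\min\{e^{\alpha_ry},e^{-\beta_ry}\}$, and choose the breakpoints to give the masses $\varepsilon\hat s_r$ at $z_r=0$. The bottom interval then exhausts $\mathbb R$ as $\varepsilon\to0$. While $z_r$ stays in that interval, the masses to its left are multiplied by $e^{-\alpha_rz_r}$, and those to its right by $e^{\beta_rz_r}$. At $z=0$, differentiation in $z_r$ therefore acts as $\beta_rD_r^+-\alpha_rD_r^-$. Our choices give $\nabla f(0)=0$ and $E(0)=0$.

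For small $\varepsilon$, the point $0$ minimizes $f$ globally. To see this, note that $f(0)=O(\varepsilon)$, while $f(z)$ is at least $\mu$ times the mass outside the bottom interval in any one direction. The two tail masses are monotonic in $z_r$. Hence there is $R$, independent of $\varepsilon$, such that $f(z)>f(0)$ when $\|z\|_\infty\ge R$ and $\varepsilon$ is small. On the cube $\|z\|_\infty\le R$, the function $f/\varepsilon$ converges in $C^2$ to a constant plus

$$\sum_{r\ne i}\bigl(A_re^{-\alpha_r^0z_r}+B_re^{\beta_r^0z_r}\bigr),$$

with all parameters positive. So $f$ is strictly convex on the cube for small $\varepsilon$, and $G_i(0)=f(0)$.

If $\partial_jE(0)\ne0$, then by (9), for every small $x_i\ne0$, the function $F(x_i,\cdot)$ has value $f(0)$ and nonzero gradient at $0$. Then $G_i(x_i)<G_i(0)$ on both sides of $0$, contradicting (U). Hence $\partial_jE(0)=0$. Substituting our choices of $\lambda,\alpha_j,\beta_j$ turns this equation into (8) at the point $\varepsilon\hat s$.

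Both sides of (8) are polynomials, so it holds at $\varepsilon\hat s$ for every $\varepsilon$. Replace $\hat s_r$ by $\hat s_r/\varepsilon$ for $r\ne i$, and let $\varepsilon\to0$. This proves the claim when the other blocks are positive, and hence identically.

*Step 3: one variable separates.* By a *ratio of block $i$* we mean a quotient of two first partial derivatives of $W$ in variables of $s_i$. Detecting separability through such ratios goes back to [Leontief, 1947]. We first show that, for $j\ne i$ and every ratio $\rho$ of block $i$,

$$\nabla_{s_j}\rho\ \text{ and }\ \nabla_{s_j}W\ \text{ are linearly dependent.} \tag{10}$$

Fix the blocks other than $i,j$ near $0$, and set $s_i=0$. Split $y=s_j$ as $y^-+y^+$, according to the side of $\ell_j$. Write

$$P=P_0+P_1(y),\qquad Q=Q_0+Q_1(y),\qquad W=W_0+w(y),$$

with linear forms $P_1,Q_1,w$. The numbers $P_0,Q_0$ and all coefficients of $w$ are positive. Put $\omega=Q_0P_1-P_0Q_1$. The terms of degree two and three in (8) give, respectively,

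$$\omega(y^-)w(y^+)=\omega(y^+)w(y^-),\qquad Q_1(y^+)P_1(y^-)=P_1(y^+)Q_1(y^-).$$

Since $y^-$ and $y^+$ vary independently, the first equation gives $\omega=\theta w$ for a constant $\theta$. The second then becomes

$$\theta\bigl(Q_1(y^+)w(y^-)-w(y^+)Q_1(y^-)\bigr)=0.$$

So either $P/Q$ is independent of $y$, or both $P_1$ and $Q_1$ are multiples of $w$.

If the first alternative holds for every pair $m<\ell_i<m'$, all ratios of block $i$ are independent of $y$. Otherwise the second holds for some pair. Any other index of block $i$ can be paired with the member of that pair on the opposite side of $\ell_i$. Either alternative then shows that the linear part of the corresponding partial derivative is a multiple of $w$. In this case $W$, for every $s_i$, and all ratios of block $i$ depend on $y$ only through $w(y)$. In both cases (10) holds near $0$, and hence as an identity of rational functions.

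Write $j\prec i$ if some ratio $\rho$ of block $i$ depends on $s_j$. We never have $i\prec i$, because $W$ is affine in $s_i$. If $j\prec i$, then by (10) every ratio of block $j$ is a quotient of partial derivatives of this $\rho$. So $r\prec j$ forces $\rho$ to depend on $s_r$, which gives $r\prec i$. Thus $\prec$ is a strict partial order, and it has a minimal element $i$.

All ratios of this block are constant. Evaluating $W$ at the vertices of the probability simplices gives (7), where $u$ is the line of $V$ through $\ell$ and $B=1$ on that line. Confinement gives $(u(1)-u(2))B(z)>0$ for every $z$, so $B>0$. For $n=1$ this decomposition is trivial, and Steps 2 and 3 are not needed.

*Step 4: induction.* We have $G_i=M\circ\bar u$, where $M(t)=\inf(\bar A+t\bar B)$ is strictly increasing. Hence $\bar u$ is quasi-convex. With the choices of Step 1, $\bar u(m-\frac12)=u(m)$, so $u$ is a funnel.

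Let $t\in[0,h]$. In direction $i$, use a uniform density on an interval of length one. Give the bottom step width $1-t/h$, and all other bounded steps width zero. Then $\inf\bar u=t$. For $j\ne i$, the functions $G_j$ of $V$ and of $A+tB$ now coincide, so $A+tB$ satisfies (U).

The array $A+tB$ is confining, as in Theorem 2. Its adjacent entries are distinct at $t=0$, and hence for all but finitely many $t$. By induction it is nested for all but finitely many $t\in[0,h]$.

It remains to check that limits of nested arrays of a given size are nested. Along a subsequence, the index $i$ in (7) is fixed. Scale $u^\nu$ to have maximum one, or take $B^\nu=0$ if $u^\nu=0$. Then $A^\nu,B^\nu,u^\nu$ are bounded, and along a further subsequence they converge to a decomposition (7). For $t\in[0,h]$, the array $A+tB$ is the limit of $A^\nu+\min(t,h^\nu)B^\nu$, so it is nested by induction on $n$. $\square$

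For $n\ge2$, equation (7) is a nontrivial rank condition on a confining array, so almost no such array is nested. The open sets of arrays in Theorem 1 therefore exist only because the kernel is restricted. The factor $\kappa(g_i)$ in (3) cannot be replaced by a positive absolute constant.

## 4 Descending paths for convex regions of attraction

We now drop the grid. Let $S\subset\mathbb R^n$ be a convex polytope, subdivided face to face into finitely many $n$-dimensional convex polytopes, called *basins*. Let $L=V_C$ on the basin $C$, with different values on basins that share a facet. Outside $S$, let $L$ equal a constant $M>\max_CV_C$. The kernel is gaussian with covariance $\sigma^2I$.

The subdivision is in *general position* if it satisfies the following conditions.

(G1) Near each $y\in S$, the basins $C_0,\dots,C_q$ containing $y$ have the form
$$C_j=S\cap\{x:\ p_j\cdot(x-y)=\max\nolimits_l\,p_l\cdot(x-y)\}.$$
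The vectors $p_1-p_0,\dots,p_q-p_0$, together with the normals of the facets of $S$ through $y$, are linearly independent.

(G2) If a ball of radius $\ge0$ in a basin touches some of its facets, their outer unit normals are affinely independent, and any $n$ or fewer of them are linearly independent.

A dimension count shows that both hold when a simplex is cut into the Voronoi cells of almost any finite set of its points.

For a basin $C$, let $\nu_j$ be the outer unit normals of its facets. Let $d_j(x)=b_j-\nu_j\cdot x$ be the signed distances to their hyperplanes, and put $d=\min_jd_j$. Let $c_j\ne0$ be the jump of $L$ on leaving $C$ through facet $j$.

At a maximizer $y$ of $d$, the normals with $d_j(y)=d(y)$ have a nontrivial nonnegative combination equal to zero. Conversely, suppose that such a relation holds at some $y\in C$. By (G2) there are exactly $n+1$ of these normals, they span $\mathbb R^n$, and all the coefficients are positive. Every displacement from $y$ then decreases one of the corresponding distances, so $y$ is the unique maximizer of $d$.

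Thus each basin has a unique largest inscribed ball, and this ball touches $n+1$ facets. We call the basin a *trap* if $c_j>0$ for all of them. A lowest basin is always a trap.

**Theorem 4** *For a subdivision in general position there is $\sigma_0>0$, depending on $L$, such that for $\sigma<\sigma_0$ the transform $F$ has exactly one local minimizer in each trap and no others. These minimizers tend to the centers of the largest inscribed balls as $\sigma\to0$. For $\sigma<\sigma_0$, $F$ is unimodal if and only if the largest inscribed ball of every basin but one touches a lower basin.*

We need an expansion inside a basin. Let $\Phi$ be the standard normal distribution function.

**Lemma 2** *There is $\eta>0$ with the following property. For $x\in C$, put $t_j=d_j(x)/\sigma$, $t=\min_jt_j$ and $e=\varphi((1+\eta)t)$. Uniformly in $x$ and $\sigma$ with $t\ge1$,*

$$\begin{aligned}
F(x)-V_C&=\textstyle\sum_jc_j\Phi(-t_j)+O(e),\\
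\sigma\nabla F(x)&=\textstyle\sum_jc_j\varphi(t_j)\nu_j+O(e),\\
\sigma^2\nabla^2F(x)&=\textstyle\sum_jc_jt_j\varphi(t_j)\nu_j\nu_j^{\mathsf T}+O(e).
\end{aligned}$$

**Proof** The main terms come from the transform of $L_C=V_C+\sum_jc_j\mathbf 1_{d_j<0}$. This function agrees almost everywhere with $L$ near each point of $C$ that lies on at most one facet. So $L-L_C$ vanishes almost everywhere outside finitely many closed convex polyhedra $T$, each meeting $C$ only in points that lie on at least two facets.

We claim that $\operatorname{dist}(x,T)\ge(1+2\eta)d(x)$ if $\eta$ is small. If $T\cap C=\emptyset$, this follows from $\operatorname{dist}(x,T)\ge d(x)+\operatorname{dist}(C,T)$ and the boundedness of $d$.

Otherwise we use the bound of [Hoffman, 1952]: the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. It gives $\operatorname{dist}(y,T\cap C)\le K\operatorname{dist}(y,C)$ for $y\in T$. A point of $T$ within $(1+2\eta)d(x)$ of $x$ is within $2\eta d(x)$ of $C$. It would therefore yield $z\in T\cap C$ with $\|z-x\|\le(1+2\eta+2K\eta)d(x)$. If $z$ lies on the facets $j\ne l$, then

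$$2d(x)\le d_j(x)+d_l(x)=(\nu_j+\nu_l)\cdot(z-x)\le\|\nu_j+\nu_l\|\,\|z-x\|.$$

Since $\|\nu_j+\nu_l\|<2$, this is impossible for small $\eta$.

Each of the three errors is thus at most a constant times $\int_{\|w\|\ge(1+2\eta)t}(1+\|w\|^2)\exp(-\|w\|^2/2)\,dw$, which is $O(e)$. $\square$

**Proof of Theorem 4** If $x\notin S$, choose $\xi$ with $\xi\cdot(y-x)<0$ for all $y\in S$. Then

$$\xi\cdot\nabla F(x)=\sigma^{-2}\int_S(L(y)-M)\,\xi\cdot(y-x)\,g(y-x)\,dy>0.$$

So all local minimizers lie in $S$. Consider local minimizers $x_\sigma$ along a sequence $\sigma\to0$. After passing to a subsequence, they lie in one basin $C$ and converge to a point $y$. We show that $C$ is a trap and that $y$ is the center of its largest ball.

*The minimizers satisfy $t=d(x_\sigma)/\sigma\to\infty$.* Otherwise, along a subsequence, they are within $O(\sigma)$ of a fixed facet $E_0$, which contains $y$. By (G1) there is $\xi$ with $\xi\cdot(p_j-p_0)=V_{C_j}-V_{C_0}$ for all $j$, and with $\xi\cdot\nu=1$ for the outer normals $\nu$ of the facets of $S$ through $y$.

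Give each facet $E$ of the subdivision a unit normal $\nu_E$, and let $c_E$ be the jump of $L$ in that direction. Then

$$\xi\cdot\nabla F(x_\sigma)=\sum_Ec_E\,(\nu_E\cdot\xi)\int_Eg(w-x_\sigma)\,d\mathcal H^{n-1}(w).$$

For a facet through $y$ separating $C_j$ from $C_l$, we have $c_E\,\nu_E\cdot\xi=(V_{C_l}-V_{C_j})^2/\|p_l-p_j\|>0$. This coefficient is also positive for facets through $y$ on $\partial S$. The terms from facets not containing $y$ tend to zero. The integral over $E_0$ is at least a positive constant times $1/\sigma$, because $E_0$ has measure of order $\sigma^{n-1}$ within distance $\sigma$ of any of its points. Hence $\nabla F(x_\sigma)\ne0$ for small $\sigma$, a contradiction.

*The limit is the center of a trap.* Along a subsequence, $\varphi(t_j)/\varphi(t)\to w_j\in[0,1]$ for every $j$, and some $w_j$ equals $1$. With $q_j=(t_j^2-t^2)/2$,

$$0\le\Bigl(\frac{t_j}{t}-1\Bigr)\frac{\varphi(t_j)}{\varphi(t)}\le\frac{q_j\exp(-q_j)}{t^2}\to0.$$

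So $t_j\varphi(t_j)/(t\varphi(t))\to w_j$ as well. Put $m_j=c_jw_j$. Lemma 2 and the first and second order conditions for a minimum give

$$\sum_jm_j\nu_j=0,\qquad\sum_jm_j\nu_j\nu_j^{\mathsf T}\succeq0.$$

Taking the trace gives $\sum_jm_j\ge0$. Hence, for all $\zeta\in\mathbb R^n$ and $\theta\in\mathbb R$,

$$\sum_jm_j(\zeta\cdot\nu_j+\theta)^2=\sum_jm_j(\zeta\cdot\nu_j)^2+\theta^2\sum_jm_j\ge0. \tag{11}$$

If $w_j>0$, then $q_j$ is bounded, so $d_j(y)=d(y)$. By (G2) the corresponding normals are affinely independent. An affine function can therefore equal $1$ at any one of them and $0$ at the others, and (11) gives $m_j\ge0$ for every $j$. By the discussion preceding the theorem, $y$ is the center of the largest ball in $C$, and $m_j>0$ on all $n+1$ touched facets. So $C$ is a trap.

*Each trap contributes exactly one minimizer.* Let $y$ be its center and $J$ the set of touched facets. Choose $\delta>0$ and a small closed ball $U$ around $y$, interior to $C$, on which

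$$d_j+\delta\le(1+\eta)d,\qquad d_j+\delta\le d_l\qquad(j\in J,\ l\notin J).$$

In Lemma 2, the errors and the terms with $l\notin J$ are then

$$O\bigl(\exp(-\delta^2/(3\sigma^2))\bigr)\,\min_{j\in J}\varphi(t_j),$$

uniformly on $U$. For $j\in J$ the jumps are positive and the normals span $\mathbb R^n$. Hence $F$ is strictly convex on $U$ for small $\sigma$. Moreover $\sigma^2\log(F-V_C)\to-d^2/2$ uniformly on $U$. Since $y$ is the unique maximizer of $d$, it follows that $\min_{\partial U}F>F(y)$ for small $\sigma$. So $U$ contains exactly one local minimizer.

The subsequence argument shows that, for small $\sigma$, there are no local minimizers outside these balls, and that those inside converge to the centers.

Finally, $F<M$ everywhere and $F\to M$ at infinity. For $c<M$, every component of $\{F<c\}$ is therefore bounded and contains a local minimizer. So one trap implies unimodality. If there are two traps, take the one whose minimizer has the larger value, or either one in case of a tie. A level $c$ slightly above that value gives a set $\{F<c\}$ that meets both $U$ and its complement but misses $\partial U$. This set is disconnected. $\square$

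For $n=1$ the inscribed ball of a step touches both its neighbors, and the criterion is the usual single-funnel condition. For $n\ge2$ it is strictly stronger than the existence of descending paths across arbitrary facets. Suppose that $C$ shares with $C'$ a facet that its largest ball does not touch. Give $C'$ the lowest value and $C$ the next. Then give increasing values to the remaining basins, always choosing one adjacent to a basin already treated. Every basin has a descending path to $C'$, yet $C$ is a trap, and $F$ has a nonglobal local minimum for all small $\sigma$.

## 5 Conclusions

The one-dimensional smoothing theorem extends to every dimension, in a form that depends on which kernels are allowed. On a grid, weakly interacting confining funnels have a single stationary point under gaussian smoothing at every scale. If all step widths and all log-concave product kernels are allowed, including asymmetric ones, the nested arrays are exactly those that survive among confining arrays with distinct adjacent entries. For convex polyhedral basins in general position and small variance, the descending paths that matter are those through the contact points of the largest inscribed balls.

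The constant in (3) has not been optimized, and Theorem 4 gives no information at larger variances. All the results concern the exact transform; its sampled approximation is not analyzed here.

## References

[Addis and Leyffer, 2004] Addis, B. and Leyffer, S. (2004). A trust-region algorithm for global optimization. Preprint ANL/MCS-P1190-0804, Argonne National Laboratory.

[Addis et al., 2003] Addis, B., Locatelli, M., and Schoen, F. (2003). Local optima smoothing for global optimization. Preprint, Optimization Online.

[Anderson, 1955] Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176.

[Hoffman, 1952] Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265.

[Ibragimov, 1956] Ibragimov, I. A. (1956). On the composition of unimodal distributions. *Theory Probab. Appl.*, 1:255–260.

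[Ishige et al., 2026] Ishige, K., Petitt, T., and Salani, P. (2026). Preservation of F-convexity under the heat flow. arXiv:2603.10920.

[Ishige and Salani, 2008] Ishige, K. and Salani, P. (2008). Is quasi-concavity preserved by heat flow? *Arch. Math.*, 90:450–460.

[Ishige et al., 2024] Ishige, K., Salani, P., and Takatsu, A. (2024). Characterization of F-concavity preserved by the Dirichlet heat flow. *Trans. Amer. Math. Soc.*, 377.

[Keeney and Raiffa, 1976] Keeney, R. L. and Raiffa, H. (1976). *Decisions with Multiple Objectives: Preferences and Value Tradeoffs.* Wiley, New York.

[Leontief, 1947] Leontief, W. (1947). Introduction to a theory of the internal structure of functional relationships. *Econometrica*, 15:361–373.

[Lifshitz and Pizer, 1990] Lifshitz, L. M. and Pizer, S. M. (1990). A multiresolution hierarchical approach to image segmentation based on intensity extrema. *IEEE Trans. Pattern Anal. Mach. Intell.*, 12:529–540.

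[Prékopa, 1973] Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34:335–343.
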